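# Short expansions for fixed-charge transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angulo and Van Vyve showed that, once every flow of a fixed-charge transportation problem is expanded in unary, convexifying the nodes one at a time gives the convex hull on trees. We determine how many extra variables this requires. For exactness, none can be spared. However, $O(1/\varepsilon)$ variables per arc recover the bound of the unary expansion within a factor $1+\varepsilon$, for every graph, all capacities and all objectives, and this order is optimal. If the variables must be binary, the right order for an arc of capacity $a$ and small fixed $\varepsilon$ is $\log\log a$. When demands must be met with equality no such saving is possible: any constant ratio requires $\Omega(a)$ variables.

## 1 Introduction

Let $G=(V,E)$ be a graph with positive integer node capacities $b_i$, and let $\delta(i)$ be the set of arcs at node $i$. An arc $e=(i,j)$ has capacity $a_e:=\min\{b_i,b_j\}$, unit revenue $r_e$ and fixed cost $q_e$. We write the fixed-charge transportation problem of Angulo and Van Vyve [2] in maximization form:

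$$
\begin{aligned}
\text{(IP)}\qquad \max\ \ & r^\top x-q^\top y\\
\text{s.t.}\ \ & \textstyle\sum_{e\in\delta(i)}x_e\le b_i && i\in V, &&(1)\\
& 0\le x_e\le a_ey_e,\quad x_e\in\mathbb Z,\quad y_e\in\{0,1\} && e\in E. &&(2)
\end{aligned}
$$

Let $S$ be its feasible set. On bipartite graphs, the integrality of $x$ does not affect $\operatorname{conv}(S)$. We also consider the variant $(\mathrm{IP}_=)$ used in the experiments of [2]. There $G$ is a bipartite graph of suppliers and customers, (1) is an equation at each customer, and one minimizes $q^\top y$ with $q\ge0$.

The unary expansion adds an indicator variable for each possible value of each flow. It is shown in [2] that convexifying each node separately then yields $\operatorname{conv}(S)$ on trees, and it is noted there that this fails without the expansion. Node-by-node convexification also underlies the Lagrangian decomposition of [10] and the pattern formulation of [9], which uses a pseudo-polynomial number of linking equations. For split cuts, [5] proves that a class of binarizations containing the expansion of [2] is the strongest. This leaves the question of how much of the unary expansion the convexification actually uses.

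To make the question precise, call any map $\varphi_e:\{0,\dots,a_e\}\to\mathbb R^k$ an *expansion of $e$ with $k$ variables*. Equivalently, we keep $k$ linear combinations of the unary variables. The expansion is *binary* if $\varphi_e$ takes values in $\{0,1\}^k$. As in any formulation of $S$, expansions are chosen before the objective.

A *local solution* at $i$ is a vector $(x_e,y_e)_{e\in\delta(i)}$ satisfying (1) at $i$ and (2) on $\delta(i)$. Let $S_i$ be the set of vectors $(x_e,y_e,\varphi_e(x_e))_{e\in\delta(i)}$ obtained from local solutions. The *single-node closure* is

$$Q(\varphi):=\{(x,y):\ \exists z \text{ such that } (x_e,y_e,z_e)_{e\in\delta(i)}\in\operatorname{conv}(S_i)\text{ for all } i\in V\}.$$

We write $Q_U$ for the closure of the unary expansion, so that $Q_U=\operatorname{conv}(S)$ on trees [2, Section 3]. The *gap* of $\varphi$ is the least $\gamma\ge1$ with $Q(\varphi)\subseteq\gamma\operatorname{conv}(S)$. It is the worst ratio between the closure bound and the optimum of (IP) over all $(r,q)$. Closures for $(\mathrm{IP}_=)$ are defined in the same way.

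Let $W_e$ be the space of functions of $l\in\{0,\dots,a_e\}$ spanned by $1$, $l$ and the coordinates of $\varphi_e$. The closure depends only on these spaces.

**Proposition 1.** *A point $(x,y)$ lies in $Q(\varphi)$ if and only if each node has a probability distribution on its local solutions such that, for each arc $e$, the distributions at its two ends both have mean $(x_e,y_e)$ on $e$, and give the same mean to every function in $W_e$ of the flow on $e$.*

*Proof.* A point of $\operatorname{conv}(S_i)$ is the mean of a distribution on $S_i$. The two ends of $e$ share $x_e$ and $z_e$ exactly when they agree on a spanning set of $W_e$. ∎

In particular $\operatorname{conv}(S)\subseteq Q_U\subseteq Q(\varphi)$. Also $Q(\varphi)=Q_U$ if every $W_e$ has dimension $a_e+1$, which takes $a_e-1$ variables.

Our contributions are as follows. In Section 2 we prove lower bounds on trees, and show that the logarithmic expansion leaves a constant gap. In Section 3 we give a condition on the spaces $W_e$ that implies $Q(\varphi)\subseteq(1+\varepsilon)Q_U$ on *every* graph. In Section 4 we meet this condition with $O(1/\varepsilon)$ variables per arc, which is our main result (Proposition 9), and also with few binary variables. Together these results determine the number of variables needed on an arc of capacity $a$:

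| Model | Guarantee on all trees | Variables |
|---|---|---|
| (IP) | exact | $a-1$ |
| (IP) | gap $1+\varepsilon$, with $\varepsilon\le 1/40$ and $a\ge2$ | $\Theta(\min\{a,1/\varepsilon\})$ |
| (IP), binary expansions | gap $1+\varepsilon$, with fixed $\varepsilon<1/26$ | $\Theta(\log\log a)$ |
| $(\mathrm{IP}_=)$ | any fixed ratio | $\Theta(a)$ |

Restricting Lagrange multipliers to a space of functions is an idea from continuous graphical models [7]. For metric couplings, [3] obtains an additive error of order $1/k$ from $k$ polynomial pieces. For blocks linked by binary variables, [4] adds redundant nonlinear linking constraints, proves exactness on trees, and gives multiplicative bounds for a hierarchy of monomials. The new difficulty here is to get a relative error that is uniform over all instances. Degrees are unbounded, and a fixed cost may cancel all but an arbitrarily small part of the revenue of its arc.

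Throughout, $[\,\cdot\,]$ is the indicator of a condition, $t^+:=\max\{t,0\}$, and $\log$ has base 2.

## 2 Lower Bounds

### 2.1 Capacity constraints

Two distributions that an expansion cannot tell apart can be turned into a gap.

**Proposition 2.** *For integers $1\le w\le a$ there is a tree $T(a,w)$, with capacities at most $2a+1$ and an arc $e$ of capacity $a$, that has the following property. Let $P$ and $P'$ be distributions on $\{a-w,\dots,a\}$ that give the same mean to every function in $W_e$, and let $f$ be 1-Lipschitz. Then, however the other arcs are expanded, the gap is at least*

$$1+\frac{\mathbb E_Pf-\mathbb E_{P'}f}{6w+2}.$$

*Proof.* Take a path $i,j,j'$ with capacities $2a+1$, $a$, $2w+1$, and let $e=(i,j)$. For $u=0,\dots,w$, attach to $i$ a leaf of capacity $a+1+u$, and to $j'$ a leaf of capacity $2w+1-u$. At most one leaf of $i$ and one leaf of $j'$ can be saturated.

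Let $v(u):=(u+f(a-u)-f(a))/2$. This function is nondecreasing and 1-Lipschitz, with $v(0)=0$. A leaf arc of capacity $s$ has *prize* $\alpha\ge0$ if its revenue is $\alpha$ and its fixed cost is $\alpha(s-1)$. It then earns $\alpha$ when saturated and at most $0$ otherwise. Give prize $v(u)$ to leaf $u$ of $i$, and prize $2w+1-v(u)$ to leaf $u$ of $j'$. The two arcs of the path have revenue 1. The fixed cost is $a-w$ on $e$ and $0$ on $(j,j')$.

We claim that the optimum is at most $3w+1$. Let $u$ index the saturated leaf of $i$, with $u=0$ if there is none. Then $x_e\le a-u$, and the leaves of $i$ earn at most $v(u)\le w$. If no leaf of $j'$ is saturated, the path earns at most $w$ when $y_e=1$ and at most $2w+1$ when $y_e=0$, and the claim follows. If leaf $u'$ of $j'$ is saturated, then $x_{jj'}\le u'$. The path earns at most $w-(u-u')^+$ when $y_e=1$, and at most $u'\le w-(u-u')^+$ when $y_e=0$. The claim now follows from $v(u)-v(u')\le(u-u')^+$.

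For the closure, open both arcs of the path. Node $i$ draws $l$ from $P$, sends $l$ on $e$ and saturates its leaf $a-l$. Nodes $j$ and $j'$ draw $l$ from $P'$, send $l$ on $e$ and $a-l$ on $(j,j')$, and saturate leaf $a-l$ of $j'$. Unused leaf arcs are closed, and each leaf copies the distribution of its neighbor. By Proposition 1 this is a point of $Q(\varphi)$. Since $P$ and $P'$ have the same mean, its value is $3w+1+(\mathbb E_Pf-\mathbb E_{P'}f)/2$. ∎

**Proposition 3.** *Let the arc $e$, of capacity $a$, be expanded with $k$ variables.*

1. *If $k\le a-2$, the gap on $T(a,a)$ is at least $1+1/(12k+20)$.*
2. *If the expansion is binary and $4^k+1\le\log a$, the gap on some $T(a,w)$ is at least $27/26$.*
3. *Let $\beta\ge2$ be an integer with $2\beta-1\le a$. If each variable is a function either of $l\bmod\beta$ or of $\lfloor l/\beta\rfloor$, the gap on some $T(a,w)$ is at least $27/26$.*

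*Proof.* 1. Let $d:=\lfloor a/(k+2)\rfloor\ge1$. Since $\dim W_e\le k+2$, some nonzero signed measure on the $k+3$ points $0,d,\dots,(k+2)d$ annihilates $W_e$. Its positive and negative parts have equal mass, and we normalize them to $P$ and $P'$. Let $f$ be the distance to the support of $P'$. Then $\mathbb E_Pf-\mathbb E_{P'}f\ge d$. Moreover $a\le(k+2)d+k+1\le(2k+3)d$, so $6a+2\le(12k+20)d$.

2\. The pair $(\varphi_e(a-n),\varphi_e(a-2n))$ takes at most $4^k$ values. It is therefore the same for two numbers $n'<n$ in $\{2^0,2^1,\dots,2^{4^k}\}$. Let $P$ put mass $2/3$ on $a-n$ and $1/3$ on $a-2n'$. Let $P'$ put mass $2/3$ on $a-n'$ and $1/3$ on $a-2n$. They agree on $W_e$. With $f(l)=-|l-a+n|$ we get $\mathbb E_Pf-\mathbb E_{P'}f=2n/3$. For $w=2n$, the gap is at least $1+n/(18n+3)>27/26$.

3\. Let $M$ be the largest multiple of $\beta$ with $M+2\beta-1\le a$, and let $w:=a-M\le3\beta-2$. Let $P$ be uniform on $\{M,M+2\beta-1\}$ and $P'$ uniform on $\{M+\beta-1,M+\beta\}$. The remainder has the same distribution under both, and so does the quotient. Taking for $f$ the distance to the support of $P'$ gives a gap of at least $1+(\beta-1)/(18\beta-10)\ge27/26$. ∎

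By part 1, applied to a basis of $W_e$, exactness on all trees forces $\dim W_e=a+1$. In other words, the expansion must be affinely equivalent to the unary one. Part 3 covers the logarithmic expansion, and every base-$\beta$ expansion whose digits are encoded separately.

### 2.2 Demand constraints

For $(\mathrm{IP}_=)$ the loss is far larger. A long path forces the multipliers to be nearly monotone, and a space of small dimension cannot contain a sharp monotone step at every position.

**Proposition 4.** *For every $a$ there is a tree with capacities at most $a$ that has the following property. If every arc of capacity $a$ is expanded with at most $k$ variables, then for some $q\in\{0,1\}^E$ the optimum of $(\mathrm{IP}_=)$ is 1 and the closure bound is at most $4(k+1)/a$.*

*Proof.* Let $n:=a^2+1$. Take a path $s_0,c_1,s_1,\dots,c_n,s_n$ of alternating suppliers and customers, all of capacity $a$. For each $d=1,\dots,a$, attach a customer of demand $d$ to $s_0$ and another to $s_n$, and give each of them a private supplier of capacity $d$.

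For $t\in\{1,\dots,a\}$, mark the attached customer of demand $a-t+1$ at $s_0$ and the one of demand $t$ at $s_n$. Let $q^t$ be 1 on their two private arcs and 0 elsewhere. The path has $a$ spare units, so it can serve either marked customer but not both. Hence the optimum is 1.

Let $\xi_m\in\{0,\dots,a\}$ be the flow on $(s_{m-1},c_m)$, and let $W_m$ be the space of this arc. Consider distributions $P_0$ of $\xi_1$, $P_n$ of $\xi_n$, and $P_m$ of pairs $\xi_m\ge\xi_{m+1}$ for $0<m<n$. Let $\omega_t$ be the minimum of

$$P_0(\xi_1\ge t)+P_n(\xi_n<t)$$

subject to $P_{m-1}$ and $P_m$ agreeing on $W_m$ for $m=1,\dots,n$.

The closure bound for $q^t$ is at most $\omega_t$. Indeed, let $s_0$ use $P_0$, and let $c_m$ and $s_m$ use $P_m$, with flow $a-\xi_m$ between them. Node $s_0$ serves its marked customer in full when $\xi_1<t$, and $s_n$ does so when $\xi_n\ge t$. All remaining demand is met by private suppliers. Arcs of cost 0 are always open, and the other two are open only when used.

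By linear programming duality there are $f^t_m\in W_m$ such that

$$\omega_t=\min_l\big([l\ge t]-f_1^t(l)\big)+\sum_{m=1}^{n-1}\min_{l'\le l}\big(f^t_m(l)-f^t_{m+1}(l')\big)+\min_l\big(f^t_n(l)+[l<t]\big).$$

Adding constants to $f_1^t,\dots,f_n^t$ in turn, we make every minimum except the last equal to zero. Then

$$\omega_t-[l<t]\le f_n^t(l)\le\dots\le f_1^t(l)\le[l\ge t].\tag{3}$$

Thus $d^t_m:=f^t_m-f^t_{m+1}$ is nonnegative and $\sum_md_m^t(l)\le1$. Since $f_m^t(l)\ge f^t_{m+1}(l-1)$, we also have

$$f^t_m(l)-f^t_m(l-1)\ge-d^t_m(l-1).\tag{4}$$

As $n-1=a^2$, some $m<n$ satisfies $\sum_{t=1}^a\sum_{l=0}^{a-1}d_m^t(l)\le1$. For this $m$, consider the $a\times a$ matrix $M_{tl}:=f^t_m(l)-f_m^t(l-1)$. Taking differences annihilates the constants in $W_m$, so $M$ has rank at most $k+1$. By (3), $M_{tt}\ge\omega_t$ and each row sums to at most 2. By (4), the negative entries of $M$ sum to at least $-1$.

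Each row therefore has $\ell_1$-norm at most 4, so each eigenvalue has modulus at most 4. At most $k+1$ eigenvalues are nonzero, whence $\sum_t\omega_t\le\operatorname{tr}M\le4(k+1)$. ∎

On such instances the plain linear relaxation is already within a factor $a$: take an optimal solution with integer $x$ and round $y$ up. So $k$ variables per arc improve the worst-case guarantee by a factor of at most $4(k+1)$.

## 3 Approximate Multipliers

We return to (IP) on an arbitrary graph, and assume for now that $q\ge0$. Let

$$h_e(l):=r_el-q_e[l>0],\qquad g_e:=h_e^+.$$

The function $g_e$ is convex and nondecreasing, with $g_e(0)=0$. Let $X_i$ be the set of flow vectors of local solutions at $i$. Given functions $\lambda_{ei}$ on $\{0,\dots,a_e\}$, one for each arc $e$ and each end $i$ of $e$, put

$$Z_i(\lambda):=\max\Big\{\sum_{e\in\delta(i)}\lambda_{ei}(l_e):\ l\in X_i\Big\}.$$

**Proposition 5.**

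1. *If $\mu_{ei},\mu_{ej}\in W_e$ and $\mu_{ei}+\mu_{ej}\ge h_e$ for all $e=(i,j)$, then the optimum over $Q(\varphi)$ is at most $\sum_iZ_i(\mu)$.*
2. *There are nondecreasing functions $\lambda_{ei}$, with $\lambda_{ei}(0)=0$ and $\lambda_{ei}+\lambda_{ej}=g_e$ for all $e=(i,j)$, such that the optimum over $Q_U$ is at least $\sum_iZ_i(\lambda)$.*

*Proof.* 1. Take the distributions of Proposition 1 and write $\mathbb E_i$ for the mean at node $i$. Since $q_e\geq0$,

$$r_ex_e-q_ey_e\le\mathbb E_ih_e\le\mathbb E_i\mu_{ei}+\mathbb E_i\mu_{ej}=\mathbb E_i\mu_{ei}+\mathbb E_j\mu_{ej}.$$

Sum over the arcs and group the terms by node.

2\. Maximize $\sum_e\mathbb E g_e$ over distributions on the sets $X_i$ whose marginals agree on every arc. The value is at most the optimum over $Q_U$, because both ends can close $e$ whenever $h_e$ is negative. By linear programming duality, the value equals $\sum_iZ_i(\alpha)$ for some functions with $\alpha_{ei}+\alpha_{ej}=g_e$.

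Moving a constant between the two ends of each arc, we may assume $\alpha_{ei}(0)=0$. Replace $\alpha_{ei}(l)$ by $\max_{l'\le l}\alpha_{ei}(l')$. This leaves $Z_i$ unchanged, since flows in $X_i$ can be decreased. Now the functions are nondecreasing and $\alpha_{ei}+\alpha_{ej}\ge g_e$.

We construct $\lambda\le\alpha$ by induction on $l$, starting from zero. The slacks $\alpha_{ei}(l)-\lambda_{ei}(l-1)$ and $\alpha_{ej}(l)-\lambda_{ej}(l-1)$ are nonnegative and sum to at least $g_e(l)-g_e(l-1)\ge0$. So this increment can be split between the two ends within the slacks. ∎

We want to replace $\lambda$ by multipliers in the spaces $W_e$. Fix a power of two $N\ge8$. For an arc of capacity $a$, let $m:=\lfloor a/N\rfloor$ and call a flow $l$ *small* if $l\le m/N$. Split the other flows, from left to right, into intervals called *cells*: the cell that starts at $L$ ends at $\min\{2L,\,L+m,\,a\}$.

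There are at most $\log N$ cells with $L\le m$, because the first starts above $m/N$ and the starting points at least double. The $n$-th cell with $L>m$ has $L\ge n(m+1)>na/N$, so there are fewer than $N$ of these.

A space $W$ of functions on $\{0,\dots,a\}$ is *$N$-fine* if it contains $1$, $l$ and $[l>0]$, and satisfies the following two conditions.

**(A)** Let $D\ge1$ be a power of two, and let $f:\mathbb Z_+\to\mathbb R$ be 1-Lipschitz with $f(0)=0$ and $f(u)=0$ for $u\ge D$. Then some $\psi\in W$ has $|\psi(a-u)-f(u)|\le(D+u)/N$ for $0\le u\le a$.

**(B)** Let $f(l)=\sigma l$ on the small flows, where $0\le\sigma\le1$, and let $f$ be concave and 1-Lipschitz on each cell. Then some $\psi\in W$ has $|\psi(l)-f(l)|\le l/N$ for $0\le l\le a$.

Condition (A) serves arcs that are profitable only when nearly saturated. Condition (B) serves the others.

**Proposition 6.** *If every $W_e$ is $N$-fine, then $Q(\varphi)\subseteq(1+113/N)\,Q_U$.*

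*Proof.* It suffices to compare the two optima for each $(r,q)$. If $q_e<0$, we can set $y_e=1$ in all local solutions, so both optima equal those for $q_e=0$ plus $|q_e|$. We may therefore assume $q\ge0$. Take $\lambda$ from Proposition 5 and write $Z_i:=Z_i(\lambda)$. Note that $0\le\lambda_{ei}\le Z_i$.

For each arc $e=(i,j)$ we construct $\mu_{ei},\mu_{ej}\in W_e$, with sum at least $h_e$, that have the following property. At either end, say $i$, each flow can be written as $l=(1-\theta)l^-+\theta l^+$, with flows $l^-\le l^+$ and $\theta\in[0,1]$, so that

$$\mu_{ei}(l)\le(1-\theta)\lambda_{ei}(l^-)+\theta\lambda_{ei}(l^+)+\frac{48}{N}\cdot\frac{l}{a_e}\lambda_{ei}(a_e),\tag{5}$$

and one of the following holds:

- (a) $\lambda_{ei}(l^+)-\lambda_{ei}(l^-)\le16Z_i/N$;
- (b) $l^-=0$, $l^+=\lfloor a_e/N\rfloor$ and $\theta\le1/N$.

Fix the arc and drop the index $e$. If $g=0$, take $\mu_i=\mu_j=0$. Otherwise $r>0$ and $w:=a-q/r\in(0,a]$. We have $g(a-u)=r(w-u)^+$, and $h(a-u)=r(w-u)$ for $u<a$. Both $\lambda_i$ and $\lambda_j$ have increments in $[0,r]$ and vanish where $g$ does. Name the ends so that

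$$rw/2\le\lambda_j(a)\le rw.\tag{6}$$

In both cases below we choose $\mu_j\in W$ and set $\mu_i:=h-\mu_j$, which also lies in $W$.

*Case 1: $w\le a/8$.* Extend $\lambda_i$ and $\lambda_j$ by zero to negative arguments. For $u\in\mathbb Z_+$, let

$$F_-(u):=r(w-u)-\lambda_i(a-u),\qquad F_+(u):=\lambda_j(a-u),\qquad A(u):=\lambda_j(a)-ru/2.$$

These three functions agree at $0$ and have increments in $[-r,0]$, and $F_+(u)-F_-(u)=r(u-w)^+\ge0$. For $u\ge4w$ we have $F_+(u)=0$ and $F_-(u)=r(w-u)$, so (6) gives

$$F_-(u)+ru/4\le A(u)\le F_+(u)-ru/4.\tag{7}$$

Let $F:=\max\{F_-,\min\{A,F_+\}\}$. It lies between $F_-$ and $F_+$ and has increments in $[-r,0]$. Thus $f:=2(F-A)/r$ is 1-Lipschitz, and it vanishes at $0$ and for $u\ge4w$.

If $4w\le1$, then $f=0$ and we take $\psi=0$. Otherwise we obtain $\psi$ from (A), with $4w\le D<8w$. In either case $\nu(l):=A(a-l)+r\psi(l)/2$ lies in $W$ and satisfies

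$$|\nu(a-u)-F(u)|\le\frac{r(8w+u)}{2N}.$$

For $u\ge4w$ the right-hand side is at most $ru/4$, so $F_-(u)\le\nu(a-u)\le F_+(u)$ by (7). For $u<4w$ the flow $l=a-u$ exceeds $a/2$, and by (6) the right-hand side is at most $6rw/N\le24\,l\lambda_j(a)/(aN)$.

Set $\mu_j(0):=0$ and $\mu_j(l):=\nu(l)+24\,l\lambda_j(a)/(aN)$ for $l\ge1$. This function lies in $W$ because $[l=0]$ does. The estimates above give

$$h(l)-\lambda_i(l)\le\mu_j(l)\le\lambda_j(l)+\frac{48\,l\lambda_j(a)}{aN}.$$

Hence (5) holds at both ends with $l^-=l^+=l$.

*Case 2: $w>a/8$.* Now (6) gives $ra\le16\lambda_j(a)\le16Z_j$. Define $\Lambda(0):=0$ and $\Lambda(l):=l\lambda_j(m)/m$ for positive small $l$. On each cell, let $\Lambda$ be the least concave majorant of the restriction of $\lambda_j$. Apply (B) to $\Lambda/r$ and set $\mu_j(l):=r\psi(l)+rl/N$. Then

$$\Lambda(l)\le\mu_j(l)\le\Lambda(l)+\frac{32\,l\lambda_j(a)}{aN},\qquad\mu_i\le g-\Lambda.$$

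The flow $l=0$ is trivial. For positive small $l$, convexity gives $g(l)\le lg(m)/m$, so $\mu_i(l)\le l\lambda_i(m)/m$. Thus (5) and (b) hold at both ends with $\theta=l/m$.

For $l$ in a cell, $\mu_i(l)\le\lambda_i(l)$, which settles end $i$. At end $j$, the value $\Lambda(l)$ lies on a chord of $\lambda_j$ between two flows $l^-\le l\le l^+$ of the cell. Since $\lambda_j(l^+)-\lambda_j(l^-)\le rm\le16Z_j/N$, we obtain (5) and (a).

It remains to bound $Z_i(\mu)$ at an arbitrary node $i$. We use the usual rounding of a fractional knapsack. If $l_e^-\le l_e^+$ are flows and $\theta\in[0,1]^{\delta(i)}$ satisfies $\sum_e((1-\theta_e)l_e^-+\theta_el_e^+)\le b_i$, then

$$\sum_e\big((1-\theta_e)\lambda_{ei}(l_e^-)+\theta_e\lambda_{ei}(l_e^+)\big)\le Z_i+\max_e\big(\lambda_{ei}(l_e^+)-\lambda_{ei}(l_e^-)\big).\tag{8}$$

Indeed, the left-hand side is maximized by some $\theta$ with at most one fractional entry, and rounding that entry down gives a point of $X_i$.

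Let $l\in X_i$ and sum (5) over $\delta(i)$. By (8) with $l^-_e=0$ and $l_e^+=a_e$, the last terms of (5) total at most $96Z_i/N$.

For the other terms, call an arc *heavy* if it is of type (b) and $\lambda_{ei}(l_e^+)>Z_i/N$. Any $N$ or fewer heavy arcs can carry their flows $l_e^+\le b_i/N$ simultaneously. So there are fewer than $N$ heavy arcs, and their values $\lambda_{ei}(l_e^+)$ sum to at most $Z_i$. As $\theta_e\le1/N$, they contribute at most $Z_i/N$. By (8), with the heavy arcs set to zero, the remaining arcs contribute at most $Z_i+16Z_i/N$.

Therefore $Z_i(\mu)\le(1+113/N)Z_i$, and Proposition 5 completes the proof. ∎

## 4 Short Expansions

### 4.1 Real-valued variables

A separate grid at each scale would satisfy (A) with about $N\log a$ functions. To remove the dependence on $a$, we let one variable serve many scales, with weights that make its effect small at the scales where it is not wanted.

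**Proposition 7.** *Some space of dimension $O(N)$ satisfies (A).*

*Proof.* For odd $c\ge1$ and integer $s\ge0$, let $H_{c,s}(u):=(2^s-|u-c2^s|)^+$ be the Faber–Schauder hat function. For $u\geq0$ we have $H_{c,s}(u)\le\min\{2^s,u/c\}$. For given $s$ and $u$, at most one $c$ has $H_{c,s}(u)\ne0$.

For odd $c<N$, put $\kappa_c:=\lceil\log(N/c)\rceil$ and $p_c:=6\kappa_c+10$. For $0\le\rho<p_c$, define

$$\Phi_{c,\rho}(u):=\sum_{n\ge0}2^{-np_c/2}H_{c,\rho+np_c}(u).$$

The series converges since $H_{c,s}(u)\le u$. Our space is spanned by the functions $l\mapsto\Phi_{c,\rho}(a-l)$. Its dimension is at most $\sum_{c=1}^N(6\log(N/c)+16)$, which is $O(N)$ because $N!\ge(N/\mathrm e)^N$.

Let $f$ and $D$ be as in (A), and let $f_s$ interpolate $f$ linearly between the multiples of $2^s$. Then $f_s=0$ for $2^s\ge D$. Moreover $f_s-f_{s+1}=\sum_c\alpha_{c,s}H_{c,s}$, where $|\alpha_{c,s}|\le1$ and $c$ ranges over odd numbers with $c2^s<D$.

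Let $\bar f:=f_s$ for $2^s=\max\{1,D/N\}$. Then $|f-\bar f|\le D/(2N)$ on $\mathbb Z_+$, and

$$\bar f=\sum_{(c,s)\in I}\alpha_{c,s}H_{c,s},\qquad I:=\{(c,s):\ c\text{ odd},\ s\ge0,\ D/N\le2^s<D/c\}.$$

Each $c$ occurring in $I$ is less than $N$ and occurs with at most $\kappa_c$ values of $s$. Define

$$\psi(a-u):=\sum_{(c,s)\in I}\alpha_{c,s}\sum_{\substack{s'\ge0\\ s'\equiv s\ (\mathrm{mod}\ p_c)}}2^{(s-s')/2}H_{c,s'}(u).$$

Each inner sum is a multiple of some $\Phi_{c,\rho}$, so $\psi$ lies in the space. The terms with $s'=s$ add up to $\bar f(u)$. For the others,

$$2^{(s-s')/2}H_{c,s'}(u)\le\frac{D+u}{c}\,2^{-|s-s'|/2}.$$

For $s'<s$ this follows from $H_{c,s'}\le2^{s'}$ and $2^s<D/c$. For $s'>s$ it follows from $H_{c,s'}(u)\le u/c$. The unwanted terms with a given $c$ thus have total absolute value at most

$$\frac{D+u}{c}\cdot\kappa_c\cdot4\cdot2^{-p_c/2}\le\frac{D+u}{8c}\,2^{-2\kappa_c}\le\frac{(D+u)\,c}{8N^2}.$$

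At a fixed $u$, an index $c$ contributes only if $|u2^{-s'}-c|<1$ for some $s'$, and distinct indices need distinct $s'$. For such $c\ge3$ we have $c<\frac32u2^{-s'}$ and $u2^{-s'}<N$. Summing a geometric series, the contributing indices total at most $3N+1\le4N$. Hence $|\psi(a-u)-\bar f(u)|\le(D+u)/(2N)$, and (A) follows. ∎

For (B), a geometric grid would use about $N\log N$ functions. We save the logarithm by exploiting concavity. The next statement is a weak form of classical estimates on Kolmogorov widths (see [8]). We include an explicit proof by a standard finite-field device, as in [6].

**Proposition 8.** *For $0<\eta\le1$, some space of dimension $O(\eta^{-4/5})$ approximates every concave 1-Lipschitz function on $[0,1]$ uniformly within $\eta$.*

*Proof.* Take a prime $p\in[\eta^{-2/5},2\eta^{-2/5}]$, and let $n:=p^2$ and $K:=\lceil\sqrt p\,\rceil$. Split $[0,1]$ into $n$ equal blocks, indexed by $\mathbb F_p^2$, and fix $K$ parallel classes of lines in $\mathbb F_p^2$. A *shape* is a continuous function on a block that vanishes at its ends and is linear on each of $K$ equal pieces.

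The space is spanned by two kinds of functions: the continuous functions that are linear on each block, and the functions that repeat one shape on the blocks of a chosen line and vanish elsewhere. Its dimension is at most $n+1+K^2p=O(p^2)$.

Let $f$ be concave and 1-Lipschitz, and let $\sigma_t$ be the decrease of its slope within block $t$. Then $\sum_t\sigma_t\le2$. On block $t$, the difference between $f$ and its chord is $\sigma_t$-Lipschitz and vanishes at the ends. The shape $\tau_t$ interpolating this difference has error at most $\sigma_t/(2nK)$, and $|\tau_t|\le\sigma_t/(2n)$.

Start from the chords. For each $t$ and each of the $K$ chosen lines through $t$, add the function that repeats $\tau_t/K$ along that line. For a given $t$, block $t$ receives $\tau_t$. Any other block receives $\tau_t/K$ or nothing, as two points lie on only one line. The error is therefore at most $\sum_t\sigma_t/(2nK)\le p^{-5/2}\le\eta$. ∎

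**Proposition 9.** *For $0<\varepsilon\le1$ and every capacity $a$ there is an expansion with $O(1/\varepsilon)$ variables, depending only on $a$ and $\varepsilon$, such that expanding all arcs in this way gives*

$$Q_U\subseteq Q(\varphi)\subseteq(1+\varepsilon)\,Q_U$$

*on every graph. The implied constant is absolute. On trees, the gap is at most $1+\varepsilon$.*

*Proof.* Let $N$ be the least power of two with $N\ge113/\varepsilon$. By Proposition 6, it suffices to find an $N$-fine space of dimension $O(N)$ and to take a basis as the expansion. Include $1$, $l$, $[l>0]$ and the space of Proposition 7.

For (B), include the function $l\cdot[l\text{ is small}]$ and the indicator of each one-point cell. On any other cell $\{L,\dots,L+d\}$, include the space of Proposition 8, rescaled to the cell and extended by zero. Its error on concave 1-Lipschitz functions is at most $\eta d$.

If $L\le m$, take $\eta=1/N$ and note that $d\le L$. On the $n$-th cell with $L>m$, take $\eta=n/N$ and note that $d\le m\le L/n$. In both cases the error is at most $L/N$, so (B) holds. The number of functions added is

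$$O\Big(N^{4/5}\log N+\sum_{n=1}^{N-1}(N/n)^{4/5}\Big)=O(N).\qquad∎$$

By Proposition 3, at least $\min\{a-1,(1/\varepsilon-20)/12\}$ variables are necessary, even for expansions tailored to the tree and its capacities.

### 4.2 Binary variables

Binary variables cannot carry the weights used in Proposition 7. We separate the scales with nearly orthogonal sign vectors instead, as in the usual low-rank approximation of an identity matrix (see [1]).

**Proposition 10.** *The conclusion of Proposition 9 also holds for binary expansions with $O(\varepsilon^{-3}\log\log(a+3))$ variables.*

*Proof.* Take $N$ as before and include $[l>0]$.

For (B), split the cell starting at $L$, which has at most $2L$ elements, into at most $4N$ intervals of diameter at most $L/(2N)$. Include their indicators, $O(N^2)$ in all. The function $f(l)-\sigma l$ vanishes on the small flows and is 2-Lipschitz on each cell. It is therefore within $l/N$ of a combination of these indicators, which gives (B).

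For (A), assign to each $u\in\{1,\dots,a\}$ the numbers

$$s(u):=\lfloor\log u\rfloor,\qquad c(u):=\lfloor N(u2^{-s(u)}-1)\rfloor\in\{0,\dots,N-1\}.$$

There are $n:=1+\lfloor\log a\rfloor$ values of $s$. Let $d:=\lceil16N^2\ln(n+1)\rceil$. By Hoeffding's inequality, two independent uniform vectors $v,v'\in\{-1,1\}^d$ have $|v^\top v'|>d/(2N)$ with probability at most $2/(n+1)^2$. Hence there are $v_0,\dots,v_{n-1}\in\{-1,1\}^d$ with $|v_s^\top v_{s'}|\le d/(2N)$ for $s\ne s'$.

For each $c$, each coordinate $t$ and each sign, include the indicator of the flows $a-u$, with $u\ge1$, for which $c(u)=c$ and the $t$-th entry of $v_{s(u)}$ has that sign. These are $2Nd=O(N^3\log\log(a+3))$ variables.

Let $f$ and $D$ be as in (A). Let $f_{s,c}$ be the value of $f$ at the least $u$ with $(s(u),c(u))=(s,c)$, or $0$ if there is none. Then $|f(u)-f_{s(u),c(u)}|\le u/N$. Also $|f_{s,c}|\le2^{s+1}$, and $f_{s,c}=0$ when $2^s\ge D$, so $\sum_s|f_{s,c}|\le2D$. Put $\psi(a):=0$ and

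$$\psi(a-u):=\frac1d\sum_sf_{s,c(u)}\,v_s^\top v_{s(u)}\qquad(1\le u\le a).$$

This is a linear combination of the included variables. The term $s=s(u)$ equals $f_{s(u),c(u)}$, and the others total at most $D/N$ in absolute value. Thus (A) holds, and Proposition 6 applies. ∎

For fixed $\varepsilon<1/26$, this matches part 2 of Proposition 3. In particular, for large $a$, a binary expansion with $O(\log\log a)$ variables has a smaller worst-case gap on trees than the logarithmic expansion. We do not know the best dependence on $\varepsilon$ in the binary case.

All the bounds above count the variables shared by the two ends of an arc, or equivalently the linking equations of a Dantzig–Wolfe master problem with one block per node. They do not bound the size of a description of $\operatorname{conv}(S_i)$.

## References

[1] N. Alon, T. Lee, A. Shraibman, and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, Proceedings of STOC, 2013.

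[2] G. Angulo and M. Van Vyve, *Fixed-charge transportation problems on trees*, Operations Research Letters 45 (2017), 275–281. arXiv:1511.08179.

[3] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers, *Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields*, arXiv:2107.06028.

[4] D. Cifuentes, S. S. Dey, and J. Xu, *Lagrangian dual for integer optimization with zero duality gap that admits decomposition*, arXiv:2411.12085.

[5] S. Dash, O. Günlük, and R. Hildebrand, *Binary extended formulations*, arXiv:1801.01208.

[6] R. A. DeVore, *Deterministic constructions of compressed sensing matrices*, Journal of Complexity 23 (2007).

[7] A. Fix and S. Agarwal, *Duality and the continuous graphical model*, Proceedings of ECCV, 2014.

[8] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Mathematics of the USSR-Izvestiya 11 (1977).

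[9] A. Mingozzi and R. Roberti, *An exact algorithm for the fixed charge transportation problem based on matching source and sink patterns*, Transportation Science 52 (2018).

[10] Y. Zhao, T. Larsson, E. Rönnberg, and P. M. Pardalos, *The fixed charge transportation problem: a strong formulation based on Lagrangian decomposition and column generation*, Journal of Global Optimization 72 (2018).
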